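# A Short Proof of the Guidance-barrier Theorems for Reach-avoid Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control guidance-barrier functions, introduced by Xue, certify that a Lipschitz feedback steers a system to a target without leaving a bounded open safe set $\{h>0\}$. We give a short proof of their soundness for ordinary and stochastic differential equations with locally Lipschitz coefficients. In the main stochastic theorem, $C^2$ functions $h,w$ satisfy $\mathcal Lh\ge0$ and $\mathcal Lw\ge h$ at safe states outside the target, where $\mathcal L$ is the closed-loop generator, and $h\le1$ on the target. The conclusion is that the reach-avoid probability from a safe state $\mathbf x_0$ is at least $h(\mathbf x_0)$. We obtain it by applying Dynkin's formula once, to $(T-t)h+w$. The same computation gives the exponential and asymptotic theorems for deterministic systems with $C^1$ certificates. The deterministic lax theorem reduces to the exponential one when $h$ is replaced by $he^{\kappa w}$ with $\kappa$ large. Two examples illustrate the argument.

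## I. Introduction

A safety-critical controller must usually complete a task as well as avoid failure. The reach-avoid property expresses both demands: the state has to arrive in a target set, and it has to be safe until then. Barrier methods establish such properties from pointwise inequalities, without solving the dynamics [7], [8].

Xue [1] gave five sufficient conditions of this kind for controller synthesis. Three concern deterministic systems and are called exponential, asymptotic and lax. The other two are stochastic versions of the exponential and asymptotic conditions. We regard the stochastic asymptotic theorem [1, Theorem 6] as the main one, since it contains the other stochastic theorem and needs the most machinery, but we prove all five.

The difficulty in that theorem is that the noise may be degenerate. With positive probability, a path may neither reach the target nor leave the safe set, so one cannot simply evaluate $h$ at the exit time. We instead fix a horizon $T$ and consider

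$$V(t,\mathbf x)=(T-t)h(\mathbf x)+w(\mathbf x).\tag{1}$$

Its drift is

$$(\partial_t+\mathcal L)V=(T-t)\,\mathcal Lh+(\mathcal Lw-h),\tag{2}$$

and the two hypotheses say that the two summands are nonnegative for $t\le T$. The term $(T-t)h$ vanishes at both kinds of failure: $h=0$ when the path becomes unsafe, and $T-t=0$ when time runs out. Only successful paths contribute to it, while $w$ stays bounded as $T$ grows.

The contributions are as follows.

1. We prove the two stochastic theorems of [1] with one application of Dynkin's formula and an elementary observation about continuous paths. No hypothesis is added to those of [1], and the target need not be closed.
2. We derive the three deterministic theorems from the same computation. In particular, we turn a lax certificate explicitly into an exponential one for the same controller and safe set.

The theorems are Xue's; what we offer is their proof. For the deterministic exponential and asymptotic theorems the original proofs are already brief, and the only gain is a common argument.

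### Related Work

Guidance-barrier functions originate in [2] for deterministic systems and in [3] for stochastic ones. The stochastic proofs in [1] follow [3]. They introduce a stopped process whose generator is set to zero on the target and on the safety boundary, and rewrite the constraint using the indicator of the target. They then apply Dynkin's formula to $h$ at every time, apply it again to $w$, exchange expectation with integration, and identify a long-run occupation average with the hitting probability.

The closest work, and the shortest earlier proof of the stochastic asymptotic theorem known to us, is [4, Proposition 3]. For closed targets with nonempty interior it gives the finite-horizon bound $h(\mathbf x_0)-2\sup|w|/T$, and it also allows time-dependent certificates. That proof avoids the long-run limit. It still uses the modified generator, the indicator inequality, both applications of Dynkin's formula and the time average, together with a lemma on the marginals of the stopped process. The weight $T-t$ in (1) builds the averaging into the test function, so these steps are replaced by the identity (2). Our finite-horizon bound (9) is, for such targets, implicit in that proof, and we do not claim it as new.

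Later work [5] uses conditions of the form $\mathcal Lv\ge\alpha v+\beta$ without an auxiliary function, again through the stopped process. A converse under uniform ellipticity and boundary regularity is proved in [6].

The devices used here have precedents. Time-dependent test functions are standard in stochastic stability and safety [9], [10]. The expression "remaining time × gain + bias" is classical for average-reward Markov decision processes [11], and the two inequalities on $(h,w)$ parallel the multichain linear program [12]. The substitution $w=h/\lambda$ is noted in [1]. Multiplying by an exponential weight is also a familiar device; for instance, [13] uses one to merge a control Lyapunov function with a control barrier function.

Sections II and III state the deterministic and stochastic results, with theorems numbered as in the arXiv version of [1]. Section IV gives examples, Section V concludes, and the Appendix contains the proofs. We write $\overline{\mathcal A}$, $\partial\mathcal A$ and $\mathcal A^c$ for the closure, boundary and complement of a set $\mathcal A$.

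## II. Reach-avoid Controllers for Deterministic Systems

### A. Preliminaries

The system in this section is

$$\dot{\mathbf x}=\mathbf b(\mathbf x):=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u(\mathbf x),\tag{3}$$

and $\mathcal Lv=\nabla v\cdot\mathbf b$.

**Assumption 1.** The maps $\mathbf f,\mathbf g$ are locally Lipschitz, $h\in C^1(\mathbb R^n)$, and the safe set $\mathcal C=\{h>0\}$ is bounded. The feedback $\mathbf u:\mathcal C\to\mathcal U\subseteq\mathbb R^m$ is Lipschitz. The target $\mathcal X_r$ is any subset of $\mathbb R^n$.

We extend $\mathbf u$ to a Lipschitz map $\mathbb R^n\to\mathbb R^m$. The extension is unique on $\overline{\mathcal C}$, and its other values play no role. Put

$$K=\overline{\mathcal C\setminus\mathcal X_r}.$$

This set is compact, and $h\ge0$ on it.

**Definition 1.** A path $\mathbf x(\cdot)$ *succeeds by time $T$* if there is $t\in[0,T]$ with $\mathbf x(t)\in\mathcal X_r$ and $\mathbf x([0,t])\subseteq\mathcal C$. It *succeeds* if this holds for some $T$. The feedback $\mathbf u$ is a *reach-avoid controller* for (3) if every solution starting in $\mathcal C$ succeeds.

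The next lemma serves both kinds of systems. In it, a path is a continuous map $[0,\zeta)\to\mathbb R^n$ that is unbounded if $\zeta<\infty$, as maximal solutions are.

**Lemma 1.** *Let $\mathbf x(\cdot)$ be a path starting in $\mathcal C\setminus\mathcal X_r$, let $T>0$, and set*

$$\theta=\min\bigl(T,\ \inf\{t\ge0:\mathbf x(t)\notin\mathcal C\cap K\}\bigr).\tag{4}$$

*Then $\mathbf x([0,\theta])\subseteq K$. If $(T-\theta)h(\mathbf x(\theta))>0$, then the path succeeds by time $T$ and $\mathbf x(\theta)\in\overline{\mathcal X_r}$.*

### B. Sufficient Conditions

#### 1) Exponential Control Guidance-barrier Functions

The first condition involves $h$ alone.

**Theorem 1.** *Under Assumption 1, suppose that for some $\lambda>0$,*

$$\mathcal Lh\ge\lambda h\quad\text{on }K.\tag{5}$$

*Then $\mathbf u$ is a reach-avoid controller.*

#### 2) Asymptotic Control Guidance-barrier Functions

The second condition lets a separate function measure progress.

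**Theorem 2.** *Under Assumption 1, suppose that for some $w\in C^1(\mathbb R^n)$,*

$$\mathcal Lh\ge0\quad\text{and}\quad\mathcal Lw\ge h\quad\text{on }K.\tag{6}$$

*Then $\mathbf u$ is a reach-avoid controller.*

#### 3) Lax Control Guidance-barrier Functions

The third condition constrains $\mathcal Lh$ only outside a tightened set $\mathcal D$.

**Theorem 3.** *Under Assumption 1, let $\mathcal D\subseteq\mathcal C$ satisfy $\partial\mathcal D\cap\partial\mathcal C=\emptyset$. Suppose that for some $\beta\ge0$ and $w\in C^1(\mathbb R^n)$,*

$$\mathcal Lh\ge-\beta h\ \text{ on }\overline{(\mathcal C\setminus\mathcal D)\setminus\mathcal X_r},\qquad \mathcal Lw>0\ \text{ on }K.\tag{7}$$

*Then $H=he^{\kappa w}$ satisfies $\mathcal LH\ge H$ on $K$ for all large $\kappa$, and $\mathbf u$ is a reach-avoid controller.*

## III. Reach-avoid Controllers for Stochastic Systems

### A. Preliminaries

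We now add noise to (3):

$$d\mathbf X_t=\mathbf b(\mathbf X_t)\,dt+\boldsymbol\sigma(\mathbf X_t)\,d\mathbf W_t,\qquad\mathbf X_0=\mathbf x_0.\tag{8}$$

Here $\mathbf W$ is a standard Brownian motion for a complete right-continuous filtration, and $\mathbf X$ is the maximal strong solution. For this system,

$$\mathcal Lv=\nabla v\cdot\mathbf b+\tfrac12\operatorname{tr}\bigl(\boldsymbol\sigma^\top\nabla^2v\,\boldsymbol\sigma\bigr)$$

at every point. For $v\in C^2$ this expression is continuous, so requiring (5) or (6) on $K$ is the same as requiring it on $\mathcal C\setminus\mathcal X_r$.

**Assumption 2.** Assumption 1 holds, $\boldsymbol\sigma$ is locally Lipschitz, $h\in C^2(\mathbb R^n)$, and $h\le1$ on $\mathcal X_r$.

This covers feedbacks that are locally Lipschitz on $\overline{\mathcal C}$, since that set is compact.

**Definition 2.** The feedback $\mathbf u$ is a *reach-avoid controller* for (8) if $\mathbb P(\mathbf X\text{ succeeds})\ge h(\mathbf x_0)$ for every $\mathbf x_0\in\mathcal C$.

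Our proof bounds the probability of a measurable set of successful paths. If the target is so irregular that success is not measurable, $\mathbb P$ may therefore be read as inner probability.

We use the following standard formula. It is the expectation of Itô's formula [14, Chapter 4], in which the stochastic integral has a bounded integrand and hence mean zero.

**Theorem 4 (Dynkin's formula).** *Let $V\in C^2(\mathbb R\times\mathbb R^n)$. Let $\theta$ be a bounded stopping time such that $\mathbf X$ stays in a fixed compact set on $[0,\theta]$. Then*

$$\mathbb E\,V(\theta,\mathbf X_\theta)=V(0,\mathbf x_0)+\mathbb E\int_0^\theta(\partial_t+\mathcal L)V(t,\mathbf X_t)\,dt.$$

### B. Sufficient Conditions

#### 1) Exponential Control Guidance-barrier Functions

**Theorem 5.** *Under Assumption 2, if (5) holds for some $\lambda>0$, then $\mathbf u$ is a reach-avoid controller for (8).*

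#### 2) Asymptotic Control Guidance-barrier Functions

**Theorem 6.** *Under Assumption 2, if (6) holds for some $w\in C^2(\mathbb R^n)$, then $\mathbf u$ is a reach-avoid controller for (8). Moreover, for $\mathbf x_0\in\mathcal C\setminus\mathcal X_r$ and $T>0$,*

$$\mathbb P(\mathbf X\text{ succeeds by time }T)\ge h(\mathbf x_0)-\frac{\max_Kw-w(\mathbf x_0)}{T}.\tag{9}$$

**Remark 1.** The synthesis programs of [1] allow a slack $\delta\ge0$, and the corresponding guarantees on smaller safe sets follow by substitution. If $\mathcal Lh\ge\lambda h-\delta$ on $K$, apply Theorem 1 to $h-\delta/\lambda$, or Theorem 5 to $(\lambda h-\delta)/(\lambda-\delta)$ when $\delta<\lambda$. If $\mathcal Lh\ge0$ and $\mathcal Lw\ge h-\delta$ on $K$, apply Theorem 2 to the pair $(h-\delta,w)$, or Theorem 6 to this pair divided by $1-\delta$ when $\delta<1$.

## IV. Examples

### A. Deterministic Case

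**Example 1.** We apply Theorem 3 to the closed loop of [1, Example 1]:

$$\dot x=0.3-x,\qquad\dot y=-y.$$

Let $h=1-x^2-y^2$, $r^2=(x-0.3)^2+y^2$, $\mathcal X_r=\{r^2<0.01\}$ and $w=-r^2$. The function $h$ satisfies neither (5) nor (6), because $\mathcal Lh=-0.045$ at $(0.15,0)\in K$.

On $K$, however, $\mathcal Lh+h=0.91+r^2>0$ and $\mathcal Lw=2r^2\ge0.02$. Hence $H=he^{-100r^2}$ defines the same safe set and satisfies

$$\mathcal LH=e^{-100r^2}(\mathcal Lh+100\,h\,\mathcal Lw)\ge H\quad\text{on }K.$$

### B. Stochastic Case

**Example 2.** This example shows that the hypotheses allow an infinite exit time. Take $h=1-x^2$, $\mathcal X_r=[-\frac12,\frac12]$, $\frac12<|x_0|<1$, and

$$dX=u(X)\,dt+X(1-X^2)\,dW,\qquad u(x)=-\tfrac12x(1-x^2).$$

Then $\mathcal Lh=x^4h\ge h/16$ on $K$, so the success probability $p$ is at least $h(x_0)$ by Theorem 5.

Solving $dh(X)=h(X)(X^4\,dt-2X^2\,dW)$ gives

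$$\sqrt{h(X_t)}=\sqrt{h(x_0)}\,\exp\Bigl(-\int_0^tX_s^2\,dW_s-\tfrac12\int_0^tX_s^4\,ds\Bigr).$$

Thus the path never leaves $\mathcal C$, and $\sqrt{h(X_t)}$ is a bounded martingale. Stopping it at the target gives $p\le\sqrt{4h(x_0)/3}<1$. With positive probability, the path stays in $\mathcal C\setminus\mathcal X_r$ forever.

## V. Conclusion

The two inequalities defining an asymptotic guidance-barrier function make the drift of $(T-t)h+w$ nonnegative. For bounded open safe sets and Lipschitz feedbacks, this fact and the substitutions $w=h/\lambda$ and $H=he^{\kappa w}$ give all five soundness theorems of [1]. The second substitution does not preserve polynomials, so the lax condition can still be preferable in computation.

## VI. Appendix

A path starting in $\mathcal C\cap\mathcal X_r$ succeeds at time zero, and in the stochastic case $h\le1$ there. We therefore take $\mathbf x_0\in\mathcal C\setminus\mathcal X_r$ throughout.

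**The proof of Lemma 1:**

The path starts in $K$ and lies in $\mathcal C\cap K$ before $\theta$. Since $K$ is compact, $\theta<\zeta$ and $\mathbf x(\theta)\in K$.

Suppose $(T-\theta)h(\mathbf x(\theta))>0$. Then $\theta<T$ and $\mathbf x(\theta)\in\mathcal C$. By (4), there are times $t_j\ge\theta$ with $t_j\to\theta$ and $\mathbf x(t_j)\notin\mathcal C\cap K$. Since $\mathcal C$ is open, for large $j$ we have $t_j<T$ and $\mathbf x([0,t_j])\subseteq\mathcal C$. For these $j$, $\mathbf x(t_j)\in\mathcal C\setminus K\subseteq\mathcal X_r$, which gives both conclusions. ∎

**The proof of Theorems 1 and 2:**

Condition (5) implies (6) with $w=h/\lambda$, so assume (6). Take $T>0$ and $\theta$ as in (4). By (2), $V(t,\mathbf x(t))$ is nondecreasing on $[0,\theta]$, so

$$(T-\theta)h(\mathbf x(\theta))\ge Th(\mathbf x_0)+w(\mathbf x_0)-\max_Kw.$$

The right side is positive for large $T$, and the path succeeds by Lemma 1. ∎

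**The proof of Theorem 3:**

The compact set $\overline{\mathcal D}$ lies in $\mathcal C$, so $\mathcal Lh/h$ is bounded on it. Together with (7), this gives a constant $B\ge0$ with $\mathcal Lh\ge-Bh$ on $\mathcal C\setminus\mathcal X_r$, and by continuity on $K$. Also $\min_K\mathcal Lw>0$. For $\kappa\ge(B+1)/\min_K\mathcal Lw$,

$$\mathcal LH=e^{\kappa w}(\mathcal Lh+\kappa h\,\mathcal Lw)\ge e^{\kappa w}h=H\quad\text{on }K.$$

Since $H\in C^1$ and $\{H>0\}=\mathcal C$, Theorem 1 applies with $H$ in place of $h$. ∎

**The proof of Theorems 5 and 6:**

Again (5) implies (6) with $w=h/\lambda$, so assume (6). Fix $T>0$ and define $\theta$ by (4) for the path $\mathbf X$. It is a stopping time, being the minimum of $T$ and the entrance times of the closed set $\mathcal C^c$ and the open set $K^c$.

Let $A=\{(T-\theta)h(\mathbf X_\theta)>0\}$. On $A$, Lemma 1 shows that the path succeeds by time $T$ and that $\mathbf X_\theta\in\overline{\mathcal X_r}$, whence $h(\mathbf X_\theta)\le1$. Thus $(T-\theta)h(\mathbf X_\theta)\le T\,\mathbf 1_A$ on every path.

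The path stays in $K$ on $[0,\theta]$, so the drift (2) is nonnegative there. Dynkin's formula for (1) gives

$$Th(\mathbf x_0)+w(\mathbf x_0)\ \le\ \mathbb E\bigl[(T-\theta)h(\mathbf X_\theta)+w(\mathbf X_\theta)\bigr]\ \le\ T\,\mathbb P(A)+\max_Kw.$$

Dividing by $T$ proves (9), and letting $T\to\infty$ gives $\mathbb P(\mathbf X\text{ succeeds})\ge h(\mathbf x_0)$. ∎
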